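# A short proof of the facet theorem for time-dependent cycle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miranda-Bront, Méndez-Díaz and Zabala showed that time-dependent cycle inequalities define facets of a restriction of the time-dependent travelling salesman polytope, for $n\ge5$ customers and cycles of length $4\le l<n$. We give a short, self-contained proof for $n\ge5$ and $2\le l<n$. It rests on exchanging two pairs of customers in a tour. In the same range, the argument also gives the dimensions of the full and restricted polytopes and the five lifted families of facets.

**Keywords:** Combinatorial optimization; Time-dependent TSP; Facets; Cycle inequalities

## 1. Introduction and literature review

In the *Time-Dependent Travelling Salesman Problem* (TDTSP) considered here, a vehicle leaves a depot, visits $n$ customers once each and returns. The cost of an arc depends on its position in the tour, and the total cost is to be minimized.

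Picard and Queyranne (1978) model the problem with one variable for each arc and position. Vander Wiel and Sahinidis (1995) use assignment variables as well. Müller (1996) shows that the associated polytope has dimension $n(n-1)(n-2)$ for $n\ge5$. Abeledo et al. (2013) also determine this dimension and obtain several families of facets, including constraints that eliminate 2-cycles. White (2010) extends the lifted cycle inequalities of Balas and Fischetti (1999) and obtains facets of the submissive of the polytope.

Miranda-Bront et al. (2014) introduce the *Time-Dependent Cycle Inequalities* (TDCI). Their main result, Theorem 3, says that for $n\ge5$ and $4\le l<n$ a TDCI of length $l$ defines a facet once certain chord variables are fixed to zero. Their Theorem 2 gives the dimension of this restricted polytope. Their Proposition 4 obtains five families of facets of the full polytope by sequential lifting. The three proofs are deferred to an online supplement. We did not have access to it and make no step-by-step comparison. We know of no other proof of these results.

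The purpose of this paper is to derive all three results from one lemma. A tour that misses every vertex-position pair on the right-hand side of a TDCI is trivially tight. The lemma shows that these tours alone eliminate all coefficients away from the cycle. Each remaining coefficient is then read off from a single tour. The proof needs no list of affinely independent tours, no induction on $n$ or $l$, no computer check and no sequential lifting. It also reproves Müller's theorem. The only outside fact used is that the assignment polytope has dimension $(n-1)^2$ (Brualdi and Gibson, 1977).

The tools are familiar. Proving facets by determining the equations of a face is the standard indirect method. Signed sums over a few permutations are used for the quadratic assignment polytope, for example by Aurora and Mehta (2014). Matrices of the form $\alpha(a)+\beta(b)$ play a similar role in the constant TSP (Gilmore et al., 1985). Describing liftings by sets of chords follows Balas and Fischetti (1999).

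Section 2 fixes the notation. Section 3 proves the lemma and applies it to the TDCI and their liftings. Section 4 concludes.

## 2. Models

We assume $n\ge5$ throughout, except in the closing remark of Section 3. A *tour* is a permutation $\pi$ of $\{1,\dots,n\}$, where $\pi(t)$ is the customer in position $t$. A *state* is a pair $(a,t)$ of a customer and a position. For $a\ne b$ and $1\le t\le n-1$, the *arc* $(a,b,t)$ goes from state $(a,t)$ to state $(b,t+1)$.

The variables $x_{at}$ and $y_{abt}$ indicate the states and arcs used by a tour. The depot variables are copies of $x_{a1}$ and $x_{an}$, so we omit them. Every tour satisfies

$$
x_{at}=\sum_{b\ne a}y_{abt},\qquad x_{b,t+1}=\sum_{a\ne b}y_{abt}\quad(t<n),\qquad \sum_a x_{at}=\sum_t x_{at}=1. \tag{1}
$$

The Picard–Queyranne polytope $P^n_{PQ}$ is the convex hull of the vectors $y$ of tours. The Vander Wiel–Sahinidis polytope $P^n_{VW}$ is the convex hull of the vectors $(x,y)$. By (1) they are affinely isomorphic, and we write $P$ for either.

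We regard the variables as functions on the set of tours. Let $W$ be the linear span of the $y_{abt}$. By (1), it contains the $x_{at}$ and the constants. For a nonempty set $T$ of tours, let $I(T)$ be the subspace of functions in $W$ that vanish on $T$. The restrictions of affine functions to $T$ form a space of dimension $\dim\operatorname{conv}(T)+1$. Therefore

$$
\dim P=\dim W-1,\qquad \dim\operatorname{conv}(T)=\dim P-\dim I(T). \tag{2}
$$

**Theorem 1** (Müller, 1996). *For $n\ge5$, $\dim P=n(n-1)(n-2)$.*

A proof is given at the end of Section 3.1.

## 3. Polyhedral study

### 3.1. Tours that avoid prescribed states

Fix $J\subseteq\{2,\dots,n-1\}$. The states $(j,j)$ with $j\in J$, and the arcs incident to them, are called *blocked*. A customer $a$ is *allowed* at $t$ if $(a,t)$ is not blocked. Thus every customer is allowed at positions $1$ and $n$. A tour is *admissible* if it uses no blocked state.

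**Lemma 1.** *If $m\ge2$, any $m$ customers can be placed in any $m$ positions without using a blocked state.*

**Proof.** Start with any placement. If customer $j$ is in position $j$, exchange it with any other of the $m$ customers. This removes a fixed point and creates none, so we can repeat until none is left. □

**Lemma 2.** *Suppose that $f=\sum c_t(a,b)\,y_{abt}$ vanishes on all admissible tours. Then:*

*(i) there are numbers $\alpha_t(a)$, $\beta_t(b)$ such that $c_t(a,b)=\alpha_t(a)+\beta_t(b)$ on every unblocked arc;*

*(ii) $f$ is a linear combination of the variables of blocked arcs.*

**Proof.** *Step 1.* A *rectangle at $t$* consists of four distinct customers, $a,a'$ allowed at $t$ and $b,b'$ allowed at $t+1$. We claim that its value

$$
c_t(a,b)-c_t(a',b)-c_t(a,b')+c_t(a',b')
$$

is zero.

Choose two further positions $r,r'$, with $a,a'$ allowed at $r$ and $b,b'$ allowed at $r'$. Fix a placement of the other customers in the other positions that avoids the blocked states. Put $a,a'$ in positions $t,r$ in either order, and $b,b'$ in positions $t+1,r'$ in either order. This gives four admissible tours.

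Add the four values of $f$, with a sign that changes whenever one pair is exchanged. The total is zero. The term $c_\tau(\pi(\tau),\pi(\tau+1))$ cancels unless one of $\tau,\tau+1$ lies in $\{t,r\}$ and the other in $\{t+1,r'\}$. In that case it contributes, up to sign, the value of a rectangle at $\tau$. For $\tau=t$ this is the given rectangle.

Reflecting both positions and customers by $i\mapsto n+1-i$ preserves the hypotheses and exchanges the claims for $t$ and $n-t$. So two cases suffice.

- If $2\le t\le n-3$, take $r=1$ and $r'=n$. Only $\tau=t$ contributes. With the reflection, this proves the claim for $2\le t\le n-2$.
- If $t=1$, one of the two pairs does not contain customer $3$. Give that pair position $3$, and give the other pair position $n$. Since $n-1\notin\{1,2,r,r'\}$, the term $\tau=n-1$ cancels. The terms with $2\le\tau\le n-2$ contribute zero by the first case, so the given rectangle has value zero.

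By Lemma 1, the placement of the other customers exists unless $n=5$ and the remaining customer and position form a blocked state. In both cases that state must be $(4,4)$. Then customer $4$ is in neither pair, so we use position $4$ instead of position $5$ and put customer $4$ last. For $t=2$, again only $\tau=2$ contributes. For $t=1$, the term $\tau=4$ again cancels. This proves the claim.

*Step 2.* Fix $t$. For $a,a'$ allowed at $t$, Step 1 shows that

$$
d(a,a')=c_t(a,b)-c_t(a',b)
$$

is the same for all $b\notin\{a,a'\}$ allowed at $t+1$. At least four customers are allowed at $t+1$, so one $b$ serves for any three customers $a,a',a_0$. Hence $d(a,a')=d(a,a_0)-d(a',a_0)$.

Fix $a_0$ and put $\alpha_t(a)=d(a,a_0)$. On unblocked arcs, $c_t(a,b)-\alpha_t(a)$ does not depend on $a$, and we call it $\beta_t(b)$. This proves (i).

*Step 3.* Let $B$ be the span of the variables of blocked arcs. By (i) and (1), there are numbers $g_t(a)$ with

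$$
f\equiv\sum_{a,t}g_t(a)\,x_{at}\pmod B.
$$

The right-hand side therefore vanishes on admissible tours.

Let $t\ge2$ and let $a\ne a'$ be allowed at $t$. By Lemma 1, some admissible tour has $a'$ in position $1$ and $a$ in position $t$. Exchanging them gives $g_t(a)-g_1(a)=g_t(a')-g_1(a')$. Hence there are numbers $\gamma_t$ with $g_t(a)=g_1(a)+\gamma_t$ on all unblocked states.

By (1), the function $\sum_{a,t}(g_1(a)+\gamma_t)x_{at}$ is constant, and $x_{jj}\in B$ for $j\in J$. So $f$ is a constant plus an element of $B$. Evaluating at an admissible tour shows that the constant is zero. □

**Proof of Theorem 1.** The map $c\mapsto\sum c_t(a,b)y_{abt}$ sends $\mathbb R^{n(n-1)^2}$ onto $W$. By Lemma 2(i) with $J=\emptyset$, its kernel lies in the space $K$ of arrays of the form $\alpha_t(a)+\beta_t(b)$. Such an array is zero only if $\alpha_t=-\beta_t$ is constant for each $t$. Thus $\dim K=(n-1)(2n-1)$.

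By (1), the image of $K$ is the span of the $x_{at}$. This span has dimension $(n-1)^2+1$, one more than that of the assignment polytope. The kernel therefore has dimension $n(n-1)-1$. Hence $\dim W=n(n-1)(n-2)+1$, and (2) applies. □

### 3.2. Time-dependent cycle inequalities

Let $C=\langle v_1,\dots,v_l,v_{l+1}=v_1\rangle$ be a simple cycle of customers, with $2\le l<n$, and let $1\le k\le n-l$. Write $s_i=(v_i,k+i-1)$ for $1\le i\le l+1$. Let $e_i$ be the *cycle arc* from $s_i$ to $s_{i+1}$, for $1\le i\le l$. The TDCI is

$$
\sigma:=\sum_{i=2}^{l}x_{s_i}-\sum_{i=1}^{l}y_{e_i}\ \ge\ 0. \tag{3}
$$

Rename the customers so that $v_i=k+i-1$ for $1\le i\le l$, and take $J=\{k+1,\dots,k+l-1\}$. Then $J\subseteq\{2,\dots,n-1\}$, and the blocked states are $s_2,\dots,s_l$.

An arc joining two blocked states is a cycle arc. So each blocked arc that is not a cycle arc is of exactly one of two kinds:

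- an *entry* $(u\to s_p)$, with variable $y_{u,v_p,k+p-2}$, where $2\le p\le l$ and $u\ne v_{p-1}$;
- an *exit* $(s_q\to w)$, with variable $y_{v_q,w,k+q-1}$, where $2\le q\le l$ and $w\ne v_{q+1}$.

Let $F$ be the following set of entries and exits, which we call *chords*:

$$
\begin{aligned}
&(v_i\to s_p), && 2\le p<i\le l+1, && (p,i)\ne(2,l+1),\\
&(s_q\to v_j), && 1\le j<q\le l, && (j,q)\ne(1,l).
\end{aligned}
$$

Each line has $\binom l2-1$ members, so $|F|=(l+1)(l-2)$. The restricted polytope is the face

$$
P(C,k)=P\cap\{y_e=0\text{ for all }e\in F\}.
$$

This is the polytope of Miranda-Bront et al. (2014). Their sets $F_1,F_3,F_5$ correspond to the entries with $i=l$, $i<l$ and $i=l+1$. Their sets $F_2,F_4$ correspond to the exits with $q=l$ and $q<l$.

**Theorem 2.** *For $n\ge5$ and $2\le l<n$, $\dim P(C,k)=n(n-1)(n-2)-(l+1)(l-2)$.*

**Theorem 3.** *For $n\ge5$ and $2\le l<n$, inequality (3) defines a facet of $P(C,k)$.*

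We prove the two theorems together. A *run* of a tour is a maximal sequence $s_p,\dots,s_q$ of consecutive blocked states that it visits, together with the arcs reaching $s_p$ and leaving $s_q$. We record it as $(u,v_p,\dots,v_q,w)$. Its first arc is $e_1$ or an entry, and its last arc is $e_l$ or an exit. Every blocked arc of the tour lies in exactly one run. We need three observations.

**(a)** *A run that begins with $e_1$ does not end with $e_l$ or a chord. A run that ends with $e_l$ does not begin with a chord.* Otherwise a customer would be repeated.

**(b)** *The value $\sigma(\pi)$ is the number of runs of $\pi$ that neither begin with $e_1$ nor end with $e_l$.* Indeed, a run has $q-p+1$ blocked states and $q-p$ cycle arcs between them. By (a), it contains at most one of $e_1,e_l$. In particular, (3) is valid.

**(c)** *Any sequence $(u,v_p,\dots,v_q,w)$ of distinct customers whose first arc is $e_1$ or an entry, and whose last arc is $e_l$ or an exit, is the only run of some tour.* Fill the remaining positions by Lemma 1. If just one remains, it is position $1$ or $n$, where every customer is allowed.

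We name some of the tours given by (c). Fix a customer $z\notin C$. For a chord $e=(v_i\to s_p)$, let $\pi_e$ have the single run $(v_i,v_p,z)$. For a chord $e=(s_q\to v_j)$, let $\pi_e$ have the single run $(z,v_q,v_j)$. Let $\pi_0$ have the single run $(z,v_2,z')$, where $z'=v_4$ if $l\ge4$, and $z'$ is a second customer outside $C$ if $l\le3$. Then

$$
\sigma(\pi_0)=\sigma(\pi_e)=1,\qquad \pi_0\text{ uses no chord},\qquad e\text{ is the only chord of }\pi_e. \tag{4}
$$

**Lemma 3.** *Let $T$ be the set of tours with $\sigma=0$. The functions $\sigma$ and $y_e$, $e\in F$, form a basis of $I(T)$.*

**Proof.** By (a) and (b), tours in $T$ use no chord, so these functions lie in $I(T)$. By (4), they are linearly independent.

Let $f\in I(T)$. Admissible tours have no runs and thus belong to $T$. By Lemma 2(ii), $f$ is a combination of the variables of blocked arcs. Modulo the variables of entries and exits, (1) gives

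$$
y_{e_{i-1}}\equiv x_{s_i}\equiv y_{e_i}\qquad(2\le i\le l).
$$

So every $y_{e_i}$ is congruent to $-\sigma$, and we can write

$$
f=\lambda\sigma+\sum_{e\text{ entry or exit}}\mu_e y_e .
$$

If an exit $e=(s_q\to w)$ is not a chord, then $w\notin\{v_1,\dots,v_q\}$. By (c), some tour has the single run $(v_1,\dots,v_q,w)$. This tour lies in $T$ and uses no entry or exit other than $e$, so $\mu_e=0$. For an entry $e=(u\to s_p)$ that is not a chord, the run $(u,v_p,\dots,v_l,v_1)$ gives $\mu_e=0$ in the same way. □

**Proof of Theorems 2 and 3.** Let $T'$ be the set of tours that use no chord, so that $P(C,k)=\operatorname{conv}(T')$. Since $T\subseteq T'$, we have $I(T')\subseteq I(T)$. The space $I(T')$ contains every $y_e$ with $e\in F$. It does not contain $\sigma$, because $\pi_0\in T'$. By Lemma 3,

$$
\dim I(T')=|F|,\qquad \dim I(T)=|F|+1.
$$

By (2), the face $\operatorname{conv}(T)$ has codimension one in $P(C,k)$, which proves Theorem 3. Theorem 2 follows from (2) and Theorem 1. □

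### 3.3. Lifted time-dependent cycle inequalities

Two chords are *linked* if they are the first and last arcs of a run of some tour. By (c), the chords $(v_i\to s_p)$ and $(s_q\to v_j)$ are linked exactly when

$$
j<p\le q<i\qquad\text{and}\qquad(j,i)\ne(1,l+1). \tag{5}
$$

A set of chords is *stable* if no two of its members are linked.

**Theorem 4.** *Let $n\ge5$ and $2\le l<n$. For every inclusion-maximal stable set $L\subseteq F$, the inequality*

$$
\sigma_L:=\sigma-\sum_{e\in L}y_e\ \ge\ 0 \tag{6}
$$

*defines a facet of $P$.*

**Proof.** Each run contributes to $\sigma_L$ one minus the number of its arcs in $L\cup\{e_1,e_l\}$. By (a) and stability, this number is at most one, so (6) is valid. It is tight on $T$ and strict at $\pi_0$.

Let $f\in W$ vanish on all tours tight for (6). By Lemma 3,

$$
f=\lambda\sigma_L+\sum_{e\in F}\mu_ey_e .
$$

If $e\in L$, the tour $\pi_e$ is tight, so $\mu_e=0$. If $e\in F\setminus L$, maximality gives a chord $e'\in L$ linked to $e$. A tour whose only run has end arcs $e$ and $e'$ is tight, so $\mu_e=-\mu_{e'}=0$. Hence $f=\lambda\sigma_L$, and the face has codimension one by (2). □

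**Corollary 5** (Miranda-Bront et al., 2014, Proposition 4). *For $n\ge5$ and $2\le l<n$, inequalities (24)–(28) of that paper define facets of $P$.*

**Proof.** For $l=2$ there are no chords, and all five reduce to (3). For $l\ge3$ they are the inequalities (6) for the sets $L$ in the table. The last column gives, for each chord outside $L$, a member of $L$ linked to it.

| Inequality | Chords $(v_i\to s_p)$ in $L$ | Chords $(s_q\to v_j)$ in $L$ | Linked member of $L$ |
|---|---|---|---|
| (24) | none | all | $(s_p\to v_{p-1})$ for an entry |
| (25) | $i=l+1$ | $j=1$ | $(s_p\to v_1)$ for an entry; $(v_{l+1}\to s_q)$ for an exit |
| (26) | $i\le l$ | $q=l$ | $(s_l\to v_2)$ for an entry; $(v_l\to s_q)$ for an exit |
| (27) | all | none | $(v_{q+1}\to s_q)$ for an exit |
| (28) | $i\ne l$ | only $(s_{l-1}\to v_1)$ | $(s_{l-1}\to v_1)$ for an entry; for an exit, $(v_{l+1}\to s_q)$ if $j\ge2$ and $(v_{q+1}\to s_q)$ if $j=1$ |

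The sets for (24) and (27) are stable because they contain only one kind of chord. For (25), every entry-exit pair has $(j,i)=(1,l+1)$. For (26), the condition $q<i$ fails. For (28), condition (5) would force $i=l$. So all five sets are stable, and the last column shows that they are maximal. Theorem 4 applies. □

**Remark.** Proposition 4 of Miranda-Bront et al. (2014) does not repeat the hypothesis $n\ge5$ of the theorem from which it is derived. Some bound is needed, since $\sigma$ vanishes identically for $n=3$ and $l=2$.

For $n=4$ the conclusion still holds. Each arc lies in exactly two tours, which differ by the transposition $(3\,4)$, $(1\,4)$ or $(1\,2)$ of positions. These transpositions generate $S_4$, so up to scaling the only affine dependence among the 24 tours is given by their signs. Thus $\dim P=22$, and any 22 tours are affinely independent. It remains to note that (6) is strict on exactly two tours. For $l=2$, they are the tours in which both neighbours of $s_2$ lie outside $C$. For $l=3$, they are one of $3241$, $4213$ and one of $1432$, $2134$.

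## 4. Conclusions

For $n\ge5$ and $2\le l<n$, the equations satisfied by the tight tours of a TDCI are spanned, modulo those of $P$, by the TDCI itself and the chord equations $y_e=0$. The dimension of the restricted polytope, the facet theorem and the lifted facets all follow from this description.

Lemma 2 does not mention the cycle. It may therefore be useful for other inequalities supported on the arcs incident to a set of states with distinct customers and distinct interior positions.
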